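# Sharp Worst-Case Rates for Stochastic Cutting Planes on Binary Problems with Losses of Linear Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic cutting-plane algorithm of Bertsimas and Li computes each cut from a fresh subsample of $n$ out of $N$ data points. We determine its worst-case error on problems with at most $p$ binary variables in which each data point contributes a bounded, convex, Lipschitz loss of a linear form, under a Euclidean normalization. For large $n\le N/2$, $\sqrt n\le p\le\exp(n^{1/6})$ and zero stopping tolerance, the worst-case expected error is $\Theta(n^{-1/4})$. For smooth losses it is $\Theta(n^{-1/3})$. One fixed subsample, in comparison, gives $O(n^{-1/2})$. The upper bounds show that the stopping rule limits the bias that the cuts accumulate. The first rate is attained by a stochastic knapsack problem and the second by binary least squares. The knapsack lower bound holds for every minimizer of every master problem, wherever in the unit cube the cuts are generated.

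## 1 Introduction

Outer approximation (Duran and Grossmann 1986, Fletcher and Leyffer 1994) minimizes a convex function over a finite set $\mathcal Z\subset\mathbb Z^p$ through a sequence of mixed-integer linear problems, each with one more tangent plane than the last. When the function is an average over $N$ data points, every plane costs a pass through the data. Bertsimas and Li (2021) proposed computing each plane from a fresh random subset of $n$ points. They report large speedups, and their experiments suggest that $n$ of order $N^{1/3}$ is often enough.

The master problem takes the maximum of all cuts, so one unusual subsample affects every later iteration. The known guarantees therefore deteriorate with the number $K$ of cuts. That of Bertsimas and Li gives an error of order $\sqrt{p\log K/n}$, and $K$ can be exponential in $p$.

In this paper, we determine how far this guarantee can be improved for binary problems with objectives of the form

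$$
f(z;S)=h(z)+\frac1{|S|}\sum_{j\in S}\ell_j(a_j^Tz),\qquad S\subseteq[N]. \tag{1}
$$

Here $h$ is a known affine function, the losses $\ell_j$ are convex, bounded and Lipschitz, and $\|a_j\|\,\|z\|\le1$. For $p\ge2$ binary variables and $n\le N/2$, the worst-case errors compare as follows.

| Bound | Lipschitz losses | Smooth losses |
|---|---|---|
| Bertsimas and Li, at $K=2^p$ | $O(p/\sqrt n)$ | $O(p/\sqrt n)$ |
| Union bound over the cuts | $O(\sqrt{p/n})$ | $O(\sqrt{p/n})$ |
| Theorem 1, zero tolerance | $O(n^{-1/4}+n^{-1/2}\log p)$ | $O(n^{-1/3}+n^{-1/2}\log p)$ |
| Theorems 2 and 3, $n$ large, $p\ge\sqrt n$ | $\Omega(n^{-1/4})$ | $\Omega(n^{-1/3})$ |

The algorithm is thus much more accurate in high dimension than earlier bounds indicate. In the worst case, however, it is polynomially less accurate than standard cutting planes run on a single subsample, whose error is $O(n^{-1/2})$.

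### 1.1 Structure

Section 2 defines the problem class. Section 3 states the algorithm and the upper bound. Section 4 gives the matching lower bounds and their consequences for the choice of sample size. The proofs are in the appendices.

### 1.2 Literature

Dantzig and Infanger (1995) and Glynn and Infanger (2013) derived confidence bounds for Benders decomposition with independently sampled cuts. The idea of controlling all cuts at one optimal solution comes from this work, and it underlies the second row of the table. Yu and Joachims (2008) proved approximation guarantees for sampled cuts in regularized support vector machines.

Several methods change the cuts to counter their bias. Higle and Sen (1991) update old cuts, Liang et al. (2025) take maxima of averaged cuts, and Bertsimas et al. (2025) obtain valid cuts by dual averaging. Our lower bounds do not apply to these methods. Sampled cuts can also be lowered by a safety margin, as Leclère (2026) does for multistage problems. Theorem 2 covers all nondecreasing margins in our setting.

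For objective (1), the minimizer of a single subsample has expected error $O(n^{-1/2})$ in every dimension, by the standard Rademacher argument (Bartlett and Mendelson 2002). Our lower bounds therefore come from the algorithm. They differ from the statistical lower bounds of Cheng et al. (2026) for general Lipschitz losses in integer variables.

Our examples use the principle, familiar from Hijazi et al. (2014), that a tangent plane may exclude only a tiny fraction of the cube. Our upper bound adapts the Gaussian-shift proof of the dual Sudakov inequality (see Ledoux and Talagrand 1991) and uses a tail estimate in the spirit of Hoffmann-Jørgensen (1974). To our knowledge, the two rates and the doubly logarithmic dependence on $|\mathcal Z|$ are new.

## 2 Problem Formulation and Examples

Write $F(z)=f(z;[N])$. We consider the problem $F^*=\min_{z\in\mathcal Z}F(z)$ and call $F(z)-F^*$ the *error* of $z$. Norms without a subscript are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

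**Assumption 1 (Scale).** For all $j\in[N]$ and $z\in\mathcal Z$, we have $\|a_j\|\,\|z\|\le1$. Each $\ell_j:\mathbb R\to\mathbb R$ is convex, $|\ell_j(0)|\le1$, and $\partial\ell_j(u)\subseteq[-1,1]$ for $u\in[-1,1]$.

**Assumption 2 (Smoothness of order $\nu\in[0,1]$).** For all $j\in[N]$, $u,v\in[-1,1]$ and $s\in\partial\ell_j(u)$,
$$\ell_j(v)-\ell_j(u)-s(v-u)\le2|v-u|^{1+\nu}.$$

For $\nu=0$, Assumption 2 follows from Assumption 1. After scaling, the class includes the following problems.

- *Stochastic knapsack* ($\nu=0$). The vector $a_j$ lists the item weights in scenario $j$, the function $-h$ is the reward, and $\ell_j(v)=[v-Q]^+$ penalizes weight above the capacity $Q$.
- *Regression and classification with integer coefficients.* The absolute and hinge losses have $\nu=0$. The squared and logistic losses have $\nu=1$.

Bertsimas and Li also allow continuous variables and nonseparable objectives, such as their reformulation of sparse regression. Our upper bound does not cover these.

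## 3 Stochastic Cutting Planes and Theoretical Results

A *cut for $S$ at $z'$* is an affine function
$$L(z)=h(z)+\frac1{|S|}\sum_{j\in S}\big[\ell_j(a_j^Tz')+s_j\,a_j^T(z-z')\big],\qquad s_j\in\partial\ell_j(a_j^Tz').$$
For $z,z'\in\mathcal Z$, our assumptions give
$$
f(z;S)-\frac2{|S|}\sum_{j\in S}|a_j^T(z-z')|^{1+\nu}\le L(z)\le f(z;S). \tag{2}
$$

**Algorithm 1 (Stochastic cutting planes).** Fix $1\le n<N$, a tolerance $\tau\ge0$ and a point $z_1\in\mathcal Z$. Set $\eta_1=-\infty$. For $t=1,2,\dots$:

1. Draw a uniform $n$-element subset $S_t$ of $[N]$, independently of the past.
2. If $\eta_t\ge f(z_t;S_t)-\tau$, set $K=t$ and return $z_K$.
3. Let $L_t$ be a cut for $S_t$ at $z_t$.
4. Let $z_{t+1}$ minimize $\max_{s\le t}L_s$ over $\mathcal Z$, and let $\eta_{t+1}$ be the minimum value.

For $\tau=0$, this is Algorithm 2 of Bertsimas and Li for pure integer problems, with their initial lower bound low enough to be inactive. Subgradients and ties may be chosen in any way that does not depend on future samples.

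### 3.1 Theoretical Guarantees

Define the effective sample size and the exponent
$$m=\frac{nN}{N-n},\qquad \alpha=\frac{1+\nu}{4+2\nu}.$$
When $n\le N/2$, we have $n<m\le2n$. The exponent is $1/4$ for $\nu=0$ and $1/3$ for $\nu=1$. We first record what standard arguments give. The bound on $\mathbb E[K]$ is due to Bertsimas and Li.

**Proposition 1.** *Under Assumption 1, $\mathbb E[K]\le(e-1)|\mathcal Z|+1$, and the error of $z_K$ is at most $\tau+8(N-n)/N$. For each $\delta\in(0,1)$, the error is also at most $\tau+C\sqrt{\log(2|\mathcal Z|/\delta)/m}$ with probability at least $1-\delta$.*

**Theorem 1.** *Under Assumptions 1 and 2, for every $\tau\ge0$ and $\delta\in(0,1)$, Algorithm 1 satisfies*
$$
F(z_K)-F^*\le\tau+C\left(m^{-\alpha}+\frac{\log\log(16|\mathcal Z|)+\sqrt{\log(1/\delta)}}{\sqrt m}\right)
$$
*with probability at least $1-\delta$.*

Both results are proved in Appendix A. The idea of Theorem 1 is as follows. After $e^{q}$ iterations, the cuts overestimate $F^*$ at an optimal point by at most about $\sqrt{q/m}$. In a long run, many iterates lie close to earlier ones, so the master value there already reflects the upper tail of the sampling noise. The algorithm can avoid stopping at such iterates only if that tail is thin. A point with a thin tail then caps the master value until the number of iterations has been squared. Each squaring costs about $q^{-(1+\nu)/2}+m^{-1/2}$, and balancing this against $\sqrt{q/m}$ gives $m^{-\alpha}$.

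## 4 Lower Bounds

In this section, we show that the exponent $\alpha$ cannot be improved. Let
$$
\rho_\nu=\min\left\{\sqrt{\frac pm},\ m^{-\alpha},\ \frac{N-n}N\right\},\qquad
\delta_0=C\exp\left(-c\min\{p,\,n^{1/3},\,(N-n)^{1/3}\}\right).
$$
Theorems 2 and 3 are proved in Appendix B.

### 4.1 General Losses and the Stochastic Knapsack Problem

**Theorem 2.** *Let $\nu\in[0,1]$, $p\ge1$ and $1\le n<N$. There is an instance on a binary cube of dimension at most $p$, with differentiable losses satisfying Assumptions 1 and 2, for which the following holds with probability at least $1-\delta_0$ over $S_1,S_2,\dots$.*

*For all $t\ge1$, all cuts $L_s$ for $S_s$ at arbitrary points of the unit cube, and all numbers $\mu_1\le\mu_2\le\cdots$, every minimizer over $\mathcal Z$ of*
$$M_t(z)=\max_{s\le t}\{L_s(z)-\mu_s\}$$
*has error at least $c\rho_\nu$.*

*For $\nu=0$, the same conclusion holds for a stochastic knapsack problem that satisfies Assumption 1 and has nonnegative weights, nonnegative rewards and one mandatory item.*

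Taking $\mu_s=0$ shows that every iterate of Algorithm 1 after the first has error at least $c\rho_\nu$. No stopping rule or validation on the full data can therefore select a better one among them. The bound also survives generating cuts at fractional or stabilized points and lowering them by growing margins, as long as the output solves a master problem.

### 4.2 Least-Squares Regression

For Algorithm 1 itself, the smooth rate is already attained by the squared loss.

**Theorem 3.** *Let $p\ge1$ and $1\le n<N$. There is an instance on a binary cube of dimension at most $p$, with $h=0$, $\ell_j(v)=(v-b_j)^2/4$ and $|b_j|\le1$, that satisfies Assumptions 1 and 2 with $\nu=1$ and has the following property. For every $z_1$ and every $\tau\ge0$, the output of Algorithm 1 has error at least $c\rho_1$ with probability at least $1-\delta_0$.*

### 4.3 Sample Size Selection

**Corollary 1.** *Suppose that $\min\{p,n,N-n\}$ exceeds a sufficiently large absolute constant, $p\le\exp(m^{1/6})$, and $0\le\tau\le\rho_\nu$. Over instances with at most $p$ binary variables satisfying Assumptions 1 and 2, the worst-case expected error of Algorithm 1 is $\Theta(\rho_\nu)$.*

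*Proof.* We have $\log\log(16|\mathcal Z|)/\sqrt m\le Cm^{-1/3}\le Cm^{-\alpha}$. Integrating the tail bounds of Proposition 1 and Theorem 1 gives the upper bound. Theorem 2 with $\delta_0\le1/2$ gives the lower bound. ∎

For $n\le N/2$, the worst-case error thus grows like $\sqrt{p/n}$ until $p$ is about $n^{1/(2+\nu)}$. It then keeps the same order at least until $p=\exp(n^{1/6})$. In this second range, the two sample sizes discussed by Bertsimas and Li give the following errors.

| Sample size | Lipschitz losses | Smooth losses | One fixed subsample |
|---|---|---|---|
| $n\asymp N^{1/3}$ | $\Theta(N^{-1/12})$ | $\Theta(N^{-1/9})$ | $O(N^{-1/6})$ |
| $n\asymp N^{1/2}$ | $\Theta(N^{-1/8})$ | $\Theta(N^{-1/6})$ | $O(N^{-1/4})$ |

One fixed subsample of size $N/2$ has error $O(N^{-1/2})$. If $p\ge\sqrt N$, however, $\rho_\nu=O(N^{-1/2})$ forces $N-n=O(\sqrt N)$. To guarantee this accuracy in the setting of Corollary 1, each cut must use all but $O(\sqrt N)$ of the data points.

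These are worst-case statements with very large constants. They do not contradict the experiments of Bertsimas and Li.

## 5 Conclusions

We have determined the worst-case error of stochastic cutting planes, up to absolute constants, for binary problems with normalized losses of linear forms in the range of Corollary 1. The stopping rule removes almost all dependence on the dimension. Keeping the maximum of independently sampled cuts still slows the rate from $n^{-1/2}$ to $n^{-1/4}$, or to $n^{-1/3}$ for smooth losses. We do not know whether the $\log\log|\mathcal Z|$ term in Theorem 1 is necessary, or whether the theorem extends to continuous variables.

## Appendix A: Proofs of Proposition 1 and Theorem 1

Throughout, $S$ is a uniform $n$-element subset of $[N]$, and $\bar X_S$ is the average of numbers $X_j$ over $j\in S$. Suppose that the $X_j$ sum to zero and lie in an interval of length $R$. Then
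$$\bar X_S=-\frac{N-n}{n}\,\bar X_{[N]\setminus S}. \tag{A1}$$
Hoeffding's (1963) inequality for sampling without replacement states that $\mathbb P(|\bar X_S|\ge Rs)\le2e^{-2ns^2}$. Applying it to the smaller of $S$ and its complement gives
$$\mathbb P(|\bar X_S|\ge Rs)\le2e^{-ms^2}. \tag{A2}$$
Since $|\ell_j(a_j^Tz)|\le2$, this applies to $f(z;S)-F(z)$ with $R=4$.

We let the algorithm continue to add cuts after iteration $K$, so that $z_t$ and $\eta_t$ are defined for all $t$. Both are determined before $S_t$ is drawn, and $\eta_t$ is nondecreasing. Fix an optimal point $z^*$.

### A.1 Proof of Proposition 1

The values $f(z;S_t)$ at successive visits to a fixed $z$ are successive terms of an i.i.d. sequence. Before iteration $K$ they must increase strictly, since $\eta_t$ is at least every earlier such value. Hence $z$ is visited at least $i$ times before $K$ with probability at most $1/i!$. Summing over $i$ and $z$ bounds $\mathbb E[K]$.

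By (2) and the stopping rule,
$$f(z_K;S_K)\le\tau+\max_{s<K}f(z^*;S_s).$$
The first error bound follows because $|f(z;S)-F(z)|\le4(N-n)/N$ for all $z$ and $S$. For the second, Markov's inequality gives $K\le6|\mathcal Z|/\delta$ with probability at least $1-\delta/2$. Apply (A2) at $z^*$ and at $z_t$ for each $t\le6|\mathcal Z|/\delta$, and take a union bound. ∎

### A.2 Two Lemmas

Rescale so that $\mathcal Z$ lies in the unit ball and $\|a_j\|\le1$. The case $\mathcal Z=\{0\}$ is trivial, and integrality plays no role below.

For $q\ge1$, let $W_q$ be the set of functions $w$ of the subsample with $0\le w\le e^q$ and $\mathbb E[w(S)]=1$. Define
$$U_q(z)=\max_{w\in W_q}\mathbb E[w(S)f(z;S)],\qquad \epsilon_q=q^{-(1+\nu)/2}+m^{-1/2}.$$
Thus $U_q(z)$ is the conditional value-at-risk of $f(z;S)$ at tail probability $e^{-q}$. Note that $U_q(z)\ge F(z)$ and $1/q\le\epsilon_q\le2$.

**Lemma 1.** *The set $\mathcal Z$ can be partitioned into at most $2e^q$ cells such that, for all $z,z'$ in the same cell and all $w\in W_q$,*
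$$\mathbb E\Big[w(S)\,\frac1n\sum_{j\in S}|a_j^T(z-z')|^{1+\nu}\Big]\le128\,\epsilon_q.$$

*Proof.* Define a seminorm by
$$\|v\|_q^2=\max_{w\in W_q}\mathbb E\Big[w(S)\frac1n\sum_{j\in S}(a_j^Tv)^2\Big].$$
Let $G$ be a standard Gaussian vector in $\mathbb R^p$. We claim that
$$\mathbb E\|G\|_q^2\le B:=2+8q/m.$$
If $n>N/2$, this follows from $\|G\|_q^2\le\frac2N\sum_{j\in[N]}(a_j^TG)^2$.

Suppose that $n\le N/2$. Fix $G$ and let $Y=\frac14\sum_{j\in S}(a_j^TG)^2$. For $w\in W_q$, Jensen's inequality and Maclaurin's inequality for elementary symmetric means give
$$
\mathbb E_S[wY]\le\log\mathbb E_S[we^Y]\le q+n\log\Big(\frac1N\sum_{j\in[N]}e^{(a_j^TG)^2/4}\Big).
$$
Since $\mathbb E\,e^{(a_j^TG)^2/4}\le\sqrt2$, we obtain $\mathbb E\|G\|_q^2\le4q/n+2\log2\le B$. This proves the claim.

By Markov's inequality, the symmetric set $A=\{v:\|v\|_q\le\sqrt{2B}\}$ has Gaussian measure at least $1/2$. For $\|z\|\le1$, symmetry gives
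$$
\mathbb P(G\in\sqrt{2q}\,z+A)=e^{-q\|z\|^2}\,\mathbb E\big[\cosh(\sqrt{2q}\,z^TG)\,\mathbf 1\{G\in A\}\big]\ge e^{-q}/2.
$$
Points at $\|\cdot\|_q$-distance greater than $2\sqrt{B/q}$ give disjoint translates. A maximal subset of $\mathcal Z$ with this separation therefore has at most $2e^q$ elements.

Assign each point of $\mathcal Z$ to a nearest element of that subset. The resulting cells have squared diameter at most $16B/q=32/q+128/m$. By Jensen's inequality, the expectation in the lemma is at most $(32/q+128/m)^{(1+\nu)/2}\le128\epsilon_q$. ∎

**Lemma 2.** *For every $z\in\mathcal Z$ and $q\ge1$,*
$$\mathbb P\Big(f(z;S)>F(z)+56\big(U_q(z)-F(z)\big)+80/\sqrt m\Big)\le2e^{-14q}.$$

*Proof.* Let $X_1,\dots,X_N$ sum to zero and lie in an interval of length $4$, and put $D=\max_{w\in W_q}\mathbb E[w\bar X_S]\ge0$. We show that for $n\le N/2$,
$$\mathbb P(\bar X_S>56D+56/\sqrt n)\le2e^{-14q}. \tag{A3}$$
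For $n<14$ the event is empty. Otherwise let $n'=\lfloor n/14\rfloor\ge n/28$.

Let $A$ be a uniform $n'$-element subset of $S$, and let $E$ be the event $\bar X_A>56D$. Since the $X_j$ sum to zero,
$$\mathbb E[\bar X_S\mid A]=\frac{n'}n\cdot\frac{N-n}{N-n'}\,\bar X_A,$$
and the coefficient is at least $1/56$. If $\mathbb P(E)\ge e^{-q}$, then $w(S)=\mathbb P(E\mid S)/\mathbb P(E)$ belongs to $W_q$ and satisfies $\mathbb E[w\bar X_S]=\mathbb E[\bar X_S\mid E]>D$. This contradicts the definition of $D$, so $\mathbb P(E)<e^{-q}$.

Now draw independent uniform $n'$-element subsets $A_1,\dots,A_{14}$ of $[N]$. Let $S$ be uniform among the $n$-element sets containing their union. By permutation invariance, $S$ is uniform, and given $S$, each $A_i$ is a uniform $n'$-element subset of $S$. Thus $\bar X_{A_i}$ has conditional mean $\bar X_S$ and conditional variance at most $4/n'$. Chebyshev's inequality gives
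$$\mathbb P(\bar X_{A_i}<\bar X_S-56/\sqrt n\mid S)\le1/28.$$
Given the event in (A3), all fourteen averages therefore exceed $56D$ with probability at least $1/2$. By independence, the unconditional probability that they all do so is at most $e^{-14q}$. This proves (A3).

Take $X_j$ to be the centered losses at $z$. If $n\le N/2$, the lemma follows from $1/\sqrt n\le\sqrt{2/m}$. If $n>N/2$, apply (A3) to $-X$ and $[N]\setminus S$, and multiply by $(N-n)/n$ as in (A1). The quantity $D$ scales by the same factor, and the additive term becomes $56\sqrt{N-n}/n\le56\sqrt{2/m}$. ∎

### A.3 Proof of Theorem 1

Let
$$\Lambda=\log\log(16|\mathcal Z|)\ge1,\qquad q_0=\big\lceil10+m^{1/(2+\nu)}+\Lambda+\log(1/\delta)\big\rceil.$$
We use the scales $q=2^iq_0$ for $i\ge0$, and put $T_q=\lceil e^{6q}\rceil$. For each scale, fix a partition from Lemma 1.

Call iteration $t$ *$q$-saturated* if $z_s$ lies in the cell of $z_t$ for at least $e^{4q}$ indices $s<t$. At most $2e^q\lceil e^{4q}\rceil\le4e^{5q}$ iterations are not $q$-saturated. Call iteration $t$ *high* if $\eta_t>F(z_t)+8/\sqrt m$. Both properties are determined before $S_t$ is drawn.

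**Step 1: saturated iterations.** We show that, except with probability $e^{-q}$,
$$\eta_t\ge U_q(z_t)-257\epsilon_q\quad\text{for every $q$-saturated }t. \tag{A4}$$
Fix $z\in\mathcal Z$, and let $w$ attain $U_q(z)$. Condition on the past at an iteration $s$ for which $z_s$ is in the cell of $z$. Define
$$Y(S)=f(z;S)-\frac2n\sum_{j\in S}|a_j^T(z-z_s)|^{1+\nu}-U_q(z)+257\epsilon_q.$$
Lemma 1 gives $\mathbb E[wY]\ge\epsilon_q\ge1/q$. Also $Y\le4+257\epsilon_q\le518$ and $w\le e^q$. Since $q\ge10$, it follows that
$$\mathbb P(Y\ge0)\ge\frac{e^{-q}}{518q}\ge e^{-2q}.$$
By (2), $Y(S_s)\ge0$ implies $L_s(z)\ge U_q(z)-257\epsilon_q$.

The probability that the cell of $z$ is visited $\lceil e^{4q}\rceil$ times without producing such a cut is therefore at most $\exp(-e^{2q})$. Since $|\mathcal Z|\le\exp(e^q)$, a union bound over $z$ proves (A4).

**Step 2: the remaining events.** Each of the following statements fails with probability at most $e^{-q_0}$.

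(a) $K\le3|\mathcal Z|e^{q_0}$. This follows from Proposition 1 and Markov's inequality.

(b) Fewer than $q_0$ high iterations precede $K$. By (A2), the algorithm continues past a high iteration with conditional probability at most $2e^{-4}<e^{-1}$.

(c) $f(z^*;S_s)\le F^*+12\sqrt{q_0/m}$ for all $s<T_{q_0}$. By (A2), each of these inequalities fails with probability at most $2e^{-9q_0}$.

(d) $f(z_t;S_t)\ge F(z_t)-12\sqrt{q_0/m}$ whenever $t$ is not $q_0$-saturated. The same estimate applies conditionally at each of these at most $4e^{5q_0}$ iterations.

Next, let $t_q$ be the first iteration that is $q$-saturated and not high. If $t_q$ is finite, the samples $S_{t_q},S_{t_q+1},\dots$ are uniform and independent of $z=z_{t_q}$. By Lemma 2, except with probability $2e^{-14q}T_{2q}\le e^{-q}$,
$$
f(z;S_s)\le F(z)+56\big(U_q(z)-F(z)\big)+80\epsilon_q\quad\text{for }t_q\le s<t_q+T_{2q}. \tag{A5}
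$$

The total failure probability of (a)–(d), and of (A4) and (A5) over all scales, is at most $8e^{-q_0}\le\delta$. From now on, assume that all of them hold.

**Step 3: the cost of squaring the iteration count.** Suppose that $K>T_q$. Since $T_q>4e^{5q}+q_0$, statement (b) gives $t_q\le T_q$. Put $z=z_{t_q}$. By (A4) and the definition of $t_q$,
$$U_q(z)-257\epsilon_q\le\eta_{t_q}\le F(z)+8\epsilon_q.$$
Hence $U_q(z)-F(z)\le265\epsilon_q$ and $F(z)\le\eta_{t_q}+257\epsilon_q$.

For $s<t_q$, we have $L_s(z)\le\eta_{t_q}$ by the definition of the master problem. For $t_q\le s<T_{2q}$, inequalities (2) and (A5) give $L_s(z)\le\eta_{t_q}+C\epsilon_q$. Evaluating the master objective at $z$ yields
$$\eta_{T_{2q}}\le\eta_{T_q}+C\epsilon_q\quad\text{whenever }K>T_q. \tag{A6}$$

**Step 4: summation.** Let $I\ge0$ be the smallest integer with $K\le T_{2^Iq_0}$. By (a), $I\le\lceil2\Lambda\rceil\le3\Lambda$. By (c) and (2), $\eta_{T_{q_0}}\le F^*+12\sqrt{q_0/m}$. Summing (A6) over the first $I$ scales gives
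$$\eta_K\le F^*+C\Big(\sqrt{q_0/m}+q_0^{-(1+\nu)/2}+\Lambda/\sqrt m\Big).$$

If $K$ is $q_0$-saturated, then (A4) gives $F(z_K)\le\eta_K+257\epsilon_{q_0}$. Otherwise, (d) and the stopping rule give $F(z_K)\le\eta_K+\tau+12\sqrt{q_0/m}$. Finally,
$$q_0^{-(1+\nu)/2}\le m^{-\alpha},\qquad \sqrt{q_0/m}\le m^{-\alpha}+\frac{C\Lambda+\sqrt{\log(1/\delta)}}{\sqrt m}.$$
This proves the theorem. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 The Common Construction

Let $k=\min\{n,N-n\}$, and set
$$
q=\Big\lfloor10^{-5}\min\{p/3,\ m^{1/(2+\nu)},\ k/2\}\Big\rfloor,\qquad d=10^5q,\qquad T=50^q,\qquad\lambda=\frac1{400}\sqrt{\frac qm}.
$$
Since $m\ge k$, a failure probability of $Ce^{-cq}$ has the form $\delta_0$. In particular, we may assume that $q\ge1$. From $k/m\ge((N-n)/N)^2$ and $d^{2+\nu}\le m$, we get
$$c\rho_\nu\le\lambda\le10^{-5}d^{-(1+\nu)/2}. \tag{B1}$$

The variables are $z=(x,y)\in\{0,1\}^d\times\{0,1\}^d$, so $\|z\|\le\sqrt{2d}$. Write
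$$u_i=2x_i+y_i-1,\qquad\bar y=\frac1d\sum_iy_i,\qquad\theta(z)=\frac1d\,\big|\{i:(x_i,y_i)\ne(0,1)\}\big|.$$
The pair $(0,1)$ gives $u_i=0$. The points with $y=0$ give all vectors $u\in\{-1,1\}^d$.

Partition $[N]$ into groups $J_1,\dots,J_d$ of size $g=\lfloor N/(2d)\rfloor$ and a remainder $J_0$. Since $d\le N/4$,
$$\kappa:=\frac N{dg}\in[2,4],\qquad\pi:=\frac{|J_0|}N\in\Big[\frac12,\frac34\Big].$$
A subsample is described by
$$\omega_i(S)=\frac{N|S\cap J_i|}{ng},\qquad\xi(S)=\frac{|S\cap J_0|}n-\pi.$$
The full data correspond to $\omega_i=1$ and $\xi=0$. Every subsample satisfies $\frac1d\sum_i\omega_i\le4$.

**Lemma 3.** *With probability at least $1-Ce^{-cq}$, all of the following hold.*

*(i) $\omega_i(S_t)\le2$ and $|\xi(S_t)|\le1/4$ for all $i\le d$ and $t\le T$.*

*(ii) $|\xi(S_1)|\le\lambda/8$.*

*(iii) $\xi(S_t)\ge120\lambda$ for some $t\le T$, and $\xi(S_t)\le-120\lambda$ for some $t\le T$.*

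*Proof.* If $n>N/2$, then $\omega_i\le N/n<2$ always. Otherwise $d^2\le m\le2n$, so $X=|S\cap J_i|$ has mean at least $n/(4d)\ge d/8$. The Chernoff bound $\mathbb P(X\ge2\mathbb EX)\le e^{-\mathbb EX/3}$ holds for sampling without replacement (Hoeffding 1963). Together with (A2), it shows that (i) fails with probability at most
$$T\big(de^{-d/24}+2e^{-m/16}\big)\le Ce^{-cq}.$$
By (A2), statement (ii) fails with probability at most $2e^{-m\lambda^2/64}\le2e^{-cq}$.

For (iii), we use the fact that a hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982). The variance of $|S\cap J_0|$ is
$$V=n\pi(1-\pi)\frac{N-n}{N-1}\ge\frac{3n^2}{16m}\ge\frac{3d}{16},$$
where we used $n^2/m\ge k/2\ge d$. Each Bernoulli summand has variance at most $1/4$. We can therefore group the summands greedily into $q$ blocks, each of variance at least $V/(2q)\ge9000$.

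By the Berry–Esseen theorem, the distribution function of a standardized block is within $1/\sqrt{9000}$ of the standard normal one. Hence each block exceeds its mean by at least one standard deviation with probability at least $1/10$. With probability at least $10^{-q}$ all blocks do so, and then
$$\xi(S)\ge\frac{\sqrt{qV/2}}n\ge0.3\sqrt{q/m}=120\lambda.$$
The lower tail is handled in the same way. Thus (iii) fails with probability at most $2(1-10^{-q})^T\le2\exp(-5^q)$. ∎

**Lemma 4.** *Given at most $T$ vectors $\sigma\in[-8,8]^d$, there is a binary point $z^\circ$ with $y=0$ at which $\frac1d\sum_i\sigma_iu_i\le1/8$ for each of them.*

*Proof.* Choose $u$ uniformly in $\{-1,1\}^d$. By Hoeffding's inequality, each requirement fails with probability at most $e^{-d/8192}<1/T$. ∎

For the rest of the appendix, assume that (i)–(iii) hold. The remaining arguments are deterministic.

### B.2 Proof of Theorem 2

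**The instance.** Let $\beta=1/64$ and
$$\phi(u)=\max_{0\le s\le2}\{su-\beta s^2\}.$$
This function is differentiable. When $\nu=0$, we also allow $\beta=0$, which gives $\phi(u)=2[u]^+$. Define the data by
$$
\begin{aligned}
&a_j^Tz=\frac{2x_i+y_i}{\sqrt{10d}}, &&\ell_j(v)=\kappa\lambda\,\phi(\sqrt{10d}\,v-1) &&(j\in J_i,\ i\ge1),\\
&a_j^Tz=\bar y/2, &&\ell_j(v)=v &&(j\in J_0),
\end{aligned}
$$
and let $h(z)=\frac\lambda d\sum_i(y_i/2-u_i)-\pi\bar y/2$. Then
$$f(z;S)=\frac\lambda d\sum_i\big(\omega_i\phi(u_i)-u_i+y_i/2\big)+\xi\bar y/2.$$

We have $\|a_j\|\le1/\sqrt{2d}$ and $\ell_j(0)=0$. For $j\notin J_0$, the slopes of $\ell_j$ lie between $0$ and $8\lambda\sqrt{10d}\le1$. This gives Assumption 1.

The error of a tangent line to $\phi$ at distance $r$ is at most $2r$. When $\beta=1/64$, it is also at most $16r^2$. In all allowed cases it is therefore at most $16r^{1+\nu}$. By (B1), $16\kappa\lambda(10d)^{(1+\nu)/2}\le2$, which gives Assumption 2.

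At the pairs $(0,1),(0,0),(1,0),(1,1)$, the quantity $\phi(u_i)-u_i+y_i/2$ equals $\frac12,\ 1,\ 1-4\beta,\ \frac52-4\beta$, respectively. Hence $F(z)-F^*\ge\frac7{16}\lambda\theta(z)$. Call $z$ *good* if $\theta(z)\le1/28$. Every other point has error greater than $\lambda/64$. By (B1), it suffices to show that no good point minimizes $M_t$.

**The cuts.** Every tangent line to $\phi$ has the form $su-\beta s^2$ with $s\in[0,2]$. Every cut for $S$, at any point, therefore has the form
$$L(z)=\lambda\Big(\frac1d\sum_i\sigma_iu_i+\frac{\bar y}2-\zeta\Big)+\frac{\xi\bar y}2,$$
where
$$-1\le\sigma_i\le2\omega_i-1,\qquad0\le\zeta\le\frac1{16d}\sum_i\omega_i.$$
For every subsample, $\frac1d\sum_i|\sigma_i|\le9$. For the first $T$ subsamples, (i) gives $\sigma_i\in[-1,3]$ and $\zeta\le1/8$.

Apply Lemma 4 to the first $\min\{t,T\}$ cuts. The resulting point $z^\circ$ satisfies
$$L_s(z^\circ)\le\lambda/8\quad(s\le\min\{t,T\}),\qquad L_s(z^\circ)\le9\lambda\quad(s\le t). \tag{B2}$$

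Now let $z$ be good and $s\le\min\{t,T\}$. The term $\sigma_iu_i+y_i/2$ equals $1/2$ at the pair $(0,1)$ and is at least $-3$ at the other pairs. Therefore
$$L_s(z)\ge\lambda\Big(\frac12-\frac72\theta(z)-\frac18\Big)+\frac{\xi(S_s)\bar y}2\ge\frac\lambda4+\frac{\xi(S_s)\bar y}2. \tag{B3}$$

**The comparison.** Adding a constant to $M_t$ does not change its minimizers, so assume that $\mu_1=0$. There are two cases.

*Case 1: $t\le T$ or $\mu_T\ge9\lambda$.* By (B2) and monotonicity of the margins, $M_t(z^\circ)\le\lambda/8$. By (B3) and (ii), $M_t(z)\ge L_1(z)\ge3\lambda/16$.

*Case 2: $t>T$ and $\mu_T<9\lambda$.* By (B2), $M_t(z^\circ)\le9\lambda$. By (iii), some $s\le T$ has $\xi(S_s)\ge120\lambda$. Since $\bar y\ge27/28$, inequality (B3) gives $L_s(z)\ge57\lambda$. Hence $M_t(z)\ge48\lambda$.

In both cases $M_t(z)\ge M_t(z^\circ)+\lambda/16$, so $z$ is not a minimizer.

**The knapsack form.** Take $\nu=\beta=0$ and capacity $Q=2\kappa\lambda$, and add one mandatory item of reward zero. This gives $2d+1\le p$ items. Assign weights as follows, with all unlisted weights equal to zero.

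- In a scenario $j\in J_i$ with $i\ge1$, item $x_i$ has weight $2Q$ and item $y_i$ has weight $Q$. The excess weight is $Q[u_i]^+=\kappa\lambda\phi(u_i)$.
- In a scenario $j\in J_0$, the mandatory item has weight $Q+\lambda/100$ and each item $y_i$ has weight $1/(2d)$. The excess weight is $\bar y/2+\lambda/100$, which is positive on the whole unit cube.

All coefficients of $h$ are negative, so $-h$ is, up to a constant, a sum of positive rewards. By (B1), each weight vector has norm at most $1/\sqrt{2d+1}$, so Assumption 1 holds.

The extra weight $\lambda/100$ changes $F$ by a constant and raises each cut by a constant in $[0,\lambda/100]$. This is less than the gap $\lambda/16$, so the conclusion is unchanged. ∎

### B.3 Proof of Theorem 3

**The instance.** Use Section B.1 with $\nu=1$, and define
$$
\begin{aligned}
&a_j^Tz=2\sqrt{\kappa\lambda}\,(2x_i+y_i), &&b_j=2\sqrt{\kappa\lambda} &&(j\in J_i,\ i\ge1),\\
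&a_j^Tz=\lambda\bar y/\pi, &&b_j=-1 &&(j\in J_0).
\end{aligned}
$$
By (B1), $|b_j|\le1$ and $2d\|a_j\|^2\le\max\{160\lambda d,\,8\lambda^2\}\le1$. Both assumptions therefore hold. The objective is
$$f(z;S)=\frac\lambda d\sum_i\omega_iu_i^2+\frac{\pi+\xi}4\Big(1+\frac{\lambda\bar y}\pi\Big)^2,$$
and in particular
$$F(z)=\frac\pi4+\frac\lambda d\sum_i\Big(u_i^2+\frac{y_i}2\Big)+\frac{\lambda^2\bar y^2}{4\pi}.$$
Comparison with the point at which $\theta=0$ gives
$$F(z)-F^*\ge(\lambda/2-\lambda^2)\,\theta(z)\ge\lambda\theta(z)/3.$$
Now call $z$ *good* if $\theta(z)\le1/200$. Every other point has error greater than $\lambda/600$. As in Appendix A, continue the run after iteration $K$ if necessary.

**No early iterate is good.** For $s\le T$, the cut at $z_s$ has the form
$$L_s(z)=\text{constant}+\lambda\Big(\frac1d\sum_i\sigma_iu_i+\gamma\bar y\Big).$$
By (i), its coefficients satisfy
$$|\sigma_i|=|2\omega_i(S_s)u_i(z_s)|\le8,\qquad\gamma\ge\frac{\pi+\xi(S_s)}{2\pi}\ge\frac14.$$
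Lemma 4 gives a point $z^\circ$ at which the expression in parentheses is at most $1/8$ for all $s\le T$. At a good point $z$, that expression is at least
$$-16\,\theta(z)+\frac{1-\theta(z)}4>\frac18.$$
Thus $L_s(z)>L_s(z^\circ)$ for every $s\le T$, and none of $z_2,\dots,z_T$ is good.

**The algorithm stops early.** A tangent line to $u^2$ at a point of $[-1,2]$ is at least $-8$ on $[-1,2]$. A tangent line to $(1+v)^2$ at a point of $[0,2\lambda]$ is at least $1-4\lambda^2$ for $v\ge0$. By (i) and (ii), every $z\in\mathcal Z$ therefore satisfies
$$L_1(z)\ge-16\lambda+\frac{\pi+\xi(S_1)}4-\lambda^2\ge\frac\pi4-17\lambda.$$

By (ii) and (iii), some $t$ with $2\le t\le T$ has $\xi(S_t)\le-120\lambda$. For this $t$,
$$f(z_t;S_t)\le8\lambda+\frac{\pi+\xi(S_t)}4+\lambda+\lambda^2\le\frac\pi4-20\lambda<L_1(z_t)\le\eta_t.$$
Hence $2\le K\le T$ for every $\tau\ge0$, and $z_K$ is not good. Its error exceeds $\lambda/600$, which is at least $c\rho_1$ by (B1). ∎
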